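\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bmix}{\beta_{\mathrm{mix}}}
\newcommand{\filt}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Minimax Error of Time-Series Validation:\\
Stability, Memory, and the Price of Causality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurately can the risk of a model trained on a whole time series be estimated from that same series? We answer this for uniformly stable algorithms, over all procedures and up to universal constants. Let $T$ be the sample length, $\gamma$ the stability of the algorithm, $h$ the memory of the process, $\tau\le h$ the correlation time of a fixed model's losses, and $\Delta$ the drift per step. The minimax root mean squared error has order
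\[
\sqrt{\tau/T}\ +\ (\tau\Delta)^{1/3}\ +\ \min\bigl\{\gamma\sqrt{\tau h},\ \sqrt{\tau\gamma}\bigr\},
\]
capped at one. For walk-forward, purged $k$-fold and every other splitting scheme, the last term is at best $\min\{\gamma h,(\tau\gamma)^{1/3}\}$, which can be polynomially larger. The optimum is attained by purged cross-validation followed by logarithmically many signed forward corrections. Without drift, the training sample is as good as a fresh test set of the same size exactly when $\gamma^2hT=O(1)$. We also prove that an estimator is unbiased on all $h$-dependent noise if and only if it observes an embargo of length $h$, and that no procedure adapts to unknown memory: protection against leakage must be paid for even on i.i.d.\ data.
\end{abstract}

\section{Introduction}

\subsection{The problem}

A forecaster trains a model on all $T$ observations of a time series and wants to know its risk. No data remain for testing. \citet{li2026} lists three properties that a substitute for a test set should have:
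\begin{itemize}
\item \textbf{Sufficiency.} The evaluated models have seen almost all of the sample.
\item \textbf{Coverage.} Almost every observation is used for testing.
\item \textbf{Causality.} No model is tested on data older than some of its training data.
\end{itemize}
That paper shows that no collection of train/test splits has all three, calls this the impossible trinity, and derives a floor on the error of causal splits (its Corollary~8).

These results concern \emph{schemes}, that is, weighted averages of test losses. They do not say whether the sample lacks the information or averaging merely fails to extract it. Nor do they say whether training on the future is ever necessary, whether an embargo is the only remedy for leakage, or whether its length can be chosen from the data. We settle these questions. Part of the trinity is a limit on information and part is a defect of averaging; Table~\ref{tab:rates} separates the two.

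\begin{table}[ht]
\centering\small
\caption{The optimal error in each family is $\sqrt{\tau/T}+(\tau\Delta)^{1/3}$ plus the term shown. The example is the total error for $\tau=1$, $\Delta=0$, $h=T^{1/2}$, $\gamma=T^{-3/4}$.}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Family & Additional error & Example\\
\midrule
Splitting schemes & $\min\{\gamma h,\ (\tau\gamma)^{1/3}\}$ & $T^{-1/4}$\\
Strictly causal black-box procedures & $\sqrt{\tau\gamma}$ & $T^{-3/8}$\\
All procedures & $\min\{\gamma\sqrt{\tau h},\ \sqrt{\tau\gamma}\}$ & $T^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

\begin{enumerate}
\item \textbf{The minimax law} (Section~\ref{sec:main}). Theorem~\ref{thm:main} gives the optimal error for all procedures, for each budget of future training data, and for schemes. The bounds are non-asymptotic and match without logarithmic factors.
\item \textbf{An optimal estimator} (Section~\ref{sec:relay}). It uses the algorithm as a black box and does not need to know $\gamma$.
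\item \textbf{The necessity of the embargo} (Section~\ref{sec:embargo}). Theorem~\ref{thm:embargo} describes all statistics that are unbiased on noise of a given memory.
\item \textbf{The impossibility of adaptation} (Section~\ref{sec:adapt}). By Theorem~\ref{thm:adapt}, real skill on i.i.d.\ data can be indistinguishable from leakage on stationary noise.
\end{enumerate}
Section~\ref{sec:framework} sets up the problem. Section~\ref{sec:practice} draws practical conclusions, and Section~\ref{sec:related} discusses earlier work and the ideas we borrow. Proofs are in Appendix~\ref{app:proofs}.

\section{Formal framework}\label{sec:framework}

\subsection{Data, algorithms, and the target}

The sample consists of rows $W_t$, $t\in[T]=\{1,\dots,T\}$. Let $\filt_t=\sigma(W_1,\dots,W_t)$ and let $P_t$ be the law of $W_t$. For a possibly random function $g$ and an index set $I$, write
\[
P_tg=\int g(w)\,dP_t(w),\qquad \hat P_Ig=\frac1{|I|}\sum_{t\in I}g(W_t).
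\]
A \emph{problem} consists of a row space, a model space, a loss $\ell$ with values in $[0,1]$, and a deterministic algorithm $\mathcal A$ that can be trained on any $R\subseteq[T]$. The algorithm may use the time stamps. The loss function of its output is $f_R=\ell(\mathcal A(R,W_R),\cdot)$. The target is the current risk of the model that will be deployed,
\[
L=P_Tf_{[T]}.
\]
Under stationarity, $\E L$ is the deployment risk of \citet{li2026}.

\begin{definition}[Uniform stability; \citealp{bousquet2002}]
The algorithm is \emph{$\gamma$-stable} if $\norm{f_R-f_{R\setminus\{s\}}}_\infty\le\gamma$ for all $R$, all $s$ and all values of the data.
\end{definition}

For example, minimizing a convex Lipschitz loss normalized by $T$, with ridge penalty $\lambda$, gives $\gamma=O(1/(\lambda T))$.

\subsection{The dependence structure of the process}

Let $\bmix(d)$ be the maximum over $a$ of the total variation distance between the law of $(W_{\le a},W_{\ge a+d})$ and the product of its two marginals. The process is \emph{$h$-dependent} if $\bmix(h+1)=0$.

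\begin{definition}[Memory, correlation time, drift]\label{def:class}
The class $\mathcal P(\tau,h,\Delta)$ consists of the processes with the following properties.
\begin{enumerate}
\item[(i)] \emph{Memory $h$}: $\bmix(h+1)\le1/T$.
\item[(ii)] \emph{Correlation time $\tau$}: for every interval $I=(s,s']\subseteq[T]$ and every $\filt_s$-measurable finite linear combination $g$ of loss functions with $\norm g_\infty\le1$,
\begin{equation}\label{eq:tau}
\E\Bigl[\sum_{t\in I}\bigl(g(W_t)-P_tg\bigr)\Bigr]^2\le\tau|I|.
\end{equation}
\item[(iii)] \emph{Drift $\Delta$}: $|P_{t+1}\ell(\mu,\cdot)-P_t\ell(\mu,\cdot)|\le\Delta$ for every model $\mu$ and every $t<T$.
\end{enumerate}
\end{definition}

Condition (ii) says that a hold-out of $n$ rows is worth $n/\tau$ independent observations. Condition (i) is empty for $h=T$, so processes that do not mix are included.

The memory determines how far information can leak, while the correlation time determines how noisy a test is. They can be very different. In a \emph{forecasting problem}, $W_t=(X_t,Y_t)$ with $Y_t=\pm1$, a model is a function $\varphi$ with values in $[-1,1]$, and the loss is $(1-y\varphi(x))/2$. The process is \emph{pure noise} if $\E[Y_t\mid\filt_{t-1},X_t]=0$ for all $t$. Every model then has risk $1/2$, although the features may depend on past labels in any way.

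\begin{lemma}\label{lem:tau}
A process with memory $h\ge1$ satisfies \eqref{eq:tau} with $\tau=8h+12$. In a forecasting problem with $|\E[Y_t\mid\filt_{t-1},X_t]|\le\rho$, it does so with $\tau=10+32\rho^2h$. Pure noise satisfies \eqref{eq:tau} with $\tau=1$.
\end{lemma}

Thus assuming $\tau\le h$ costs only constants. Weak signals with persistent features, the usual situation in finance, have $\tau\ll h$.

\subsection{Three families of procedures}

\begin{itemize}
\item A \emph{procedure} is any measurable function $\hat L$ of the sample.
\item A \emph{black-box procedure of anti-causal mass $\Lambda$} is any measurable function of the test losses $f_R(W_t)$ with $t\notin R$ and $|R\cap(t,T]|\le\Lambda T$. It is \emph{strictly causal} if $\Lambda=0$.
\item A \emph{scheme} is an average $\sum_iw_i\hat P_{E_i}f_{R_i}$, with fixed sets satisfying $R_i\cap E_i=\varnothing$ and fixed weights $w_i\ge0$ of sum one.
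\end{itemize}
Schemes and anti-causal mass are as in \citet{li2026}. The minimax error of a family is
\[
\sup_{\gamma\text{-stable problems}}\ \ \inf_{\hat L\text{ in the family}}\ \ \sup_{\mathcal P(\tau,h,\Delta)}\ \norm{\hat L-L}_2,
\]
where $\norm Z_2=(\E Z^2)^{1/2}$. We denote it by $\eps_{\rm all}$, $\eps_{\rm bb}(\Lambda)$ and $\eps_{\rm sch}$ for the three families. The order of the quantifiers allows a procedure to be designed with full knowledge of the algorithm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

\section{The main theorem and its consequences}\label{sec:main}

\begin{theorem}[The minimax law]\label{thm:main}
Let $1\le\tau\le h\le T$ with $h$ an integer, let $\gamma\in(0,1]$ and $\Delta,\Lambda\in[0,1]$, and put $\eps_0=\sqrt{\tau/T}+(\tau\Delta)^{1/3}$.
\begin{enumerate}
\item[(a)] (All procedures.)
\[
\eps_{\rm all}\ \asymp\ 1\wedge\Bigl(\eps_0+\min\bigl\{\gamma\sqrt{\tau h},\ \sqrt{\tau\gamma}\bigr\}\Bigr).
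\]
For $\Delta=0$ the lower bound already holds over strictly stationary $h$-dependent processes.
\item[(b)] (Limited use of the future.)
\[
\eps_{\rm bb}(\Lambda)\ \asymp\ 1\wedge\Bigl(\eps_{\rm all}+\sqrt{\frac{\tau}{\Lambda T+1/\gamma}}\Bigr).
\]
\item[(c)] (Schemes.)
\[
\eps_{\rm sch}\ \asymp\ 1\wedge\Bigl(\eps_0+\min\bigl\{\gamma h,\ (\tau\gamma)^{1/3}\bigr\}\Bigr).
\]
\end{enumerate}
\end{theorem}

The term $\eps_0$ would be present even for a model fixed in advance. The other terms are the cost of training and testing on one sample.

In (c), $\gamma h$ is attained by purged cross-validation and $(\tau\gamma)^{1/3}$ by a hold-out at the end of the sample. The latter is also the order of the floor in \citet{li2026} for a learning curve of slope $\gamma$. Part (b) with $\Lambda=0$ shows that strict causality does not force this floor: the cube root improves to a square root. Part (b) also shows that a black-box procedure can go below $\sqrt{\tau\gamma}$ only by training on the future, and that it needs $\Lambda T\gtrsim\tau/\eps^2$ to reach an accuracy $\eps\ll\sqrt{\tau\gamma}$. Part (a) is the cost that no procedure avoids. When $\tau\asymp h$, parts (a) and (c) agree, so the best scheme is optimal among all procedures.

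\subsection{The relay estimator}\label{sec:relay}

Purged cross-validation gives a precise estimate for the wrong models, namely those that lack the purged rows. We carry that estimate over to the final model along a chain of intermediate models. Each difference in the chain is tested on rows that neither of its two models has seen.

\begin{definition}[Relay estimator]\label{def:relay}
Fix $b=2^r$ and $k\ge0$ with $m=(k+1)b\le T$. For $1\le i\le k$ define a test block, its purged neighbourhood and its fold model by
\[
B_i=\bigl(T-(i+1)b,\ T-ib\bigr],\quad N_i=\bigl(T-(i+2)b,\ T-(i-1)b\bigr],\quad f_i=f_{[T-b]\setminus N_i}.
\]
For $0\le l\le r$ put $u_l=f_{[T-2^l]}$ and $J_l=(T-2^l,T]$. Put $u_{r+1}=\frac1k\sum_if_i$. Then
\begin{equation}\label{eq:relay}
\hat L_{b,k}\ =\ \frac1k\sum_{i=1}^k\hat P_{B_i}f_i\ +\ \sum_{l=0}^r\hat P_{J_l}(u_l-u_{l+1}).
\end{equation}
For $k=0$ both averages over $i$ are read as zero, and the estimator is strictly causal.
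\end{definition}

\begin{proposition}\label{prop:relay}
For every $\gamma$-stable algorithm and every process with correlation time $\tau\ge1$ and drift $\Delta$,
\[
\norm{\hat L_{b,k}-L}_2\ \le\ 3\sqrt{\tau/m}+5\Delta m+49\,\gamma\sqrt{\tau\min\{b,1/\gamma\}}+6\sqrt{\bmix(b+1)}\ \mathbf 1\{k\ge1\}.
\]
\end{proposition}

The $l$-th correction has only $2^l$ test rows, but the function being tested has size $O(\gamma2^l)$. Its error is therefore $O(\gamma\sqrt{\tau2^l})$. A bias of order $\gamma b$ has been exchanged for noise of order $\gamma\sqrt{\tau b}$, using $1+\log_2b$ additional fits.

\subsection{Why nothing does better}

The lower bound in (a) comes from data snooping with lagged features. Put $j=\min\{h,\lfloor1/\gamma\rfloor\}$. When each row contains $h$ lags, almost every observation is stored in at least $j$ rows. A $\gamma$-stable algorithm can then search many assets for one with a perfect record, and place weight $\gamma j$ on it. Under a suitable prior, the record that caused the selection leaves the selected asset's risk undecided. Only $O(j)$ observations at the ends of the sample remain informative, so the error is at least of order $\gamma j\min\{1,\sqrt{\tau/j}\}$.

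\subsection{When the trinity disappears}

\begin{corollary}\label{cor:free}
Let $\Delta=0$ and $\tau/T\to0$. The accuracy $O(\sqrt{\tau/T})$ of a fresh test series of length $T$ is attainable
\begin{enumerate}
\item[(i)] by some procedure if and only if $\gamma^2hT=O(1)$;
\item[(ii)] by a strictly causal black-box procedure if and only if $\gamma T=O(1)$;
\item[(iii)] by a scheme if and only if $\gamma^2h^2T=O(\tau)$.
\end{enumerate}
\end{corollary}

This follows by comparing each term of Theorem~\ref{thm:main} with $\sqrt{\tau/T}$. In (a) and (c), if the second entry of the minimum is $O(\sqrt{\tau/T})$ then so is the first, because $h\le T$. In particular, at the standard level $\gamma=O(1/T)$, strict causality costs only a constant factor, whatever the memory.

\section{The price of causality}

Theorem~\ref{thm:main} takes the memory as given and attains the optimum with an embargo. We now show that both features are unavoidable. This section concerns forecasting problems.

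\subsection{The embargo is necessary}\label{sec:embargo}

A minimal requirement on a backtest is that it report no skill, on average, when there is none. This requirement alone determines its form.

\begin{theorem}[Unbiasedness forces an embargo]\label{thm:embargo}
Let the feature space be finite and let $h\ge0$. A statistic $S(W_1,\dots,W_T)$ has mean zero under every $h$-dependent pure-noise process if and only if there are functions $\psi_t$ with
\[
S\ =\ \sum_{t=1}^TY_t\,\psi_t\bigl(W_{<t},\,X_t,\,W_{>t+h}\bigr).
\]
\end{theorem}

Apply this to the reported skill $S=\frac12-\hat L$. However an unbiased estimator was computed, it equals the profit of a sequence of bets in which the bet on $Y_t$ ignores the next $h$ rows. With no bound on the memory, it is the profit of a walk-forward strategy. The estimator \eqref{eq:relay} has the required form when $b\ge h$ or $k=0$. It is then exactly unbiased on $h$-dependent noise for every algorithm, stable or not.

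\subsection{The memory cannot be learned}\label{sec:adapt}

On i.i.d.\ data, Proposition~\ref{prop:relay} with $b=1$ and $m=T$ gives error $O(T^{-1/2}+\gamma)$. One might hope to estimate the memory first, and to pay more only when dependence is present. This is impossible.

\begin{theorem}[No adaptation]\label{thm:adapt}
Let $\gamma\in(0,1]$ and consider either of the following cases.
\begin{enumerate}
\item[(i)] $1\le h\le T$, $j=\min\{h,\lfloor1/\gamma\rfloor\}$, and $\mathcal N$ is the class of $h$-dependent pure-noise processes.
\item[(ii)] $T\ge20$, $j=\min\{\lfloor T/20\rfloor,\lfloor1/\gamma\rfloor\}$, and $\mathcal N$ is the class of strictly stationary pure-noise processes.
\end{enumerate}
There is a forecasting problem, with a finite feature space and a $\gamma$-stable algorithm that ignores the order of its rows, in which every procedure satisfies
\[
\mathbb P\bigl(|\hat L-L|\ge\gamma\sqrt j/80\bigr)>1/3
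\]
either under some i.i.d.\ law or under some process in $\mathcal N$.
\end{theorem}

So a procedure that is not fooled by noise of memory $h$ pays the last term of Theorem~\ref{thm:main}(a), with $\tau=1$, on data that have no dependence at all. If it must not be fooled by any stationary noise, and $\gamma\ge1/T$, its error on i.i.d.\ data has order at least $\sqrt\gamma$. This is the error of the strictly causal relay estimator.

\section{Practical guidance}\label{sec:practice}

The following advice is based on worst-case rates.
\begin{enumerate}
\item \textbf{Take the memory from the design of the data.} Feature look-back windows and label horizons are relevant to it. The autocorrelation of the losses measures $\tau$, which may be far smaller than $h$.
\item \textbf{If a memory bound is credible,} run purged cross-validation with $b\approx h$ and add the corrections in \eqref{eq:relay}.
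\item \textbf{If it is not,} use $k=0$, which needs no mixing assumption.
\item \textbf{Under gradual drift, shorten the test window} to $m\approx\min\{T,(\tau/\Delta^2)^{1/3}\}$. Drift adds the same term to all three families, so it does not by itself favour walk-forward.
\end{enumerate}

\section{Related work}\label{sec:related}

\paragraph{Validation for dependent data.}
Deleting a neighbourhood of the test rows is due to \citet{burman1994} and \citet{racine2000}; purging and embargo were developed for finance by \citet{lopez2018}. \citet{li2026} gives the combinatorial constraints on such schemes and a coupling bound on their leakage. \citet{mohri2010} bound the generalization gap of stable algorithms on mixing data, and \citet{nakul2026} analyse a leave-a-window-out estimator of next-step error. Existing minimax results treat particular schemes: $k$-fold on i.i.d.\ data \citep{nachum2026} and fold geometries under dependence \citep{spatial2026}. We know of no earlier determination of the minimax error over all procedures for dependent data.

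\paragraph{Ingredients of the upper bound.}
The i.i.d.\ rate $T^{-1/2}+\gamma$ is known \citep{feldman2018,bousquet2020}. Our covariance calculation is a block version of the leave-two-out argument that goes back to \citet{rogers1978}; \citet{zou2026} give a recent form. The decoupling follows \citet{yu1994}. Testing successive model differences on later data is the \emph{cram} method of \citet{jia2024}. With a related recursion, \citet{pardeshi2025} obtain variance $O(\max\{1/T,\gamma\})$ for stable online learners on i.i.d.\ data, so the square-root rate in that case is theirs. The dyadic allocation is that of multilevel Monte Carlo \citep{giles2008}. \citet{burman1989}, \citet{burman1994} and \citet{aghbalou2023} correct the training-size bias of cross-validation with in-sample losses. The relay estimator instead joins an out-of-sample correction to purged cross-validation, and this combination produces the rate $\gamma\sqrt{\tau h}$.

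\paragraph{Ingredients of the lower bounds.}
The cube-root cost of drift is classical \citep{barve1997}. Making a rule stable through its distance to instability is an idea from differential privacy \citep{dwork2009}. Theorem~\ref{thm:adapt} uses the secret sharing of \citet{shamir1979}. For unrestricted memory, Theorem~\ref{thm:embargo} is a martingale representation of the kind familiar in game-theoretic probability \citep{shafer2019}; the new content is the case of finite memory.

\section{Conclusion}

Training and testing on the same time series costs $\min\{\gamma\sqrt{\tau h},\sqrt{\tau\gamma}\}$ in the worst case, and a black-box estimator attains this. Splitting schemes can pay polynomially more when the memory exceeds the correlation time. The embargo is forced by unbiasedness, and its length has to be assumed.

The results concern bounded losses and uniformly stable algorithms. The hard instances are constructed, so a particular algorithm may be easier to validate. We have not determined the sharp constants, the cost of tuning over many algorithms, or the optimal error for a prescribed polynomial mixing profile.

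\appendix

\section{Proofs}\label{app:proofs}

\subsection{Lemma \ref{lem:tau}}

Take $I$ and $g$ as in \eqref{eq:tau} and put $D_t=g(W_t)-P_tg$, so that $|D_t|\le2$. For $t'>t+h$, the product $D_tD_{t'}$ is a function of $(W_{\le t},W_{t'})$ with mean zero under the product law. Hence $|\E D_tD_{t'}|\le8/T$. For each $t$, summing over all $t'\in I$ gives at most $4(2h+1)+8$.

In a forecasting problem, $g(x,y)=c+y\varphi(x)$ with $|\varphi|\le1$. Put $\mu_t=\E[Y_t\mid\filt_{t-1},X_t]$ and write $D_t=(Y_t-\mu_t)\varphi(X_t)+V_t$, where $|V_t|\le2\rho$. The first terms are martingale differences of variance at most one, which settles pure noise. For $t'>t+h$ we have $|\E V_tV_{t'}|=|\E V_tD_{t'}|\le8\rho/T$ as before. So \eqref{eq:tau} holds with $2+2\{4\rho^2(2h+1)+8\rho\}\le10+32\rho^2h$. \qed

\subsection{Proposition \ref{prop:relay}}

Put $\omega(n)=\min\{\gamma n,1\}$, so that $\norm{f_R-f_{R'}}_\infty\le\omega(|R\triangle R'|)$. Put $Z_I(g)=|I|^{-1}\sum_{t\in I}(g(W_t)-P_tg)$ and $Z_i=Z_{B_i}$. We have $|L-P_Tu_0|\le\gamma$ and
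\[
P_Tu_0=\frac1k\sum_iP_Tf_i+\sum_{l=0}^rP_T(u_l-u_{l+1}).
\]
Replace $P_T$ in each term by the average of $P_t$ over that term's test rows. This changes the right side by at most $\Delta m+2\Delta\sum_l2^l\le5\Delta m$. Therefore
\begin{equation}\label{eq:decomp}
\norm{\hat L_{b,k}-L}_2\le\gamma+5\Delta m+\Bigl\lVert\frac1k\sum_iZ_i(f_i)\Bigr\rVert_2+\sum_{l=0}^r\norm{Z_{J_l}(u_l-u_{l+1})}_2 .
\end{equation}

\emph{The corrections.} The function $u_l-u_{l+1}$ is $\filt_{T-2^l}$-measurable. By \eqref{eq:tau}, its term in \eqref{eq:decomp} is at most $\omega(2^l)\sqrt{\tau/2^l}$ for $l<r$. For $l=r$ the term is at most $\omega(3b)\sqrt{\tau/b}\le3\omega(b)\sqrt{\tau/b}$ if $k\ge1$, and at most $\sqrt{\tau/m}$ if $k=0$.

\emph{The folds.} Let $k\ge1$ and $\beta=\bmix(b+1)$. Consider the rows to the left of $N_i$, the rows in $B_i$, and the rows to the right of $N_i$. Their joint law is within $2\beta$ of the product of the three marginals. The two outer groups are within $\beta$ of being independent. So $(W_{B_i},W_{[T]\setminus N_i})$ is within $3\beta$ of the product of its two marginals.

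Suppose that a random variable $U$, and a linear combination $g$ of losses with $\norm g_\infty\le a\le1$, are functions of $W_{[T]\setminus N_i}$. Under the product law, $UZ_i(g)$ has mean zero, and $Z_i(g)^2\in[0,4]$ has mean at most $a^2\tau/b$ by \eqref{eq:tau}. Under the true law, therefore,
\begin{equation}\label{eq:dec}
\E Z_i(g)^2\le a^2\tau/b+12\beta,\qquad |\E\,UZ_i(g)|\le6\beta\sup|UZ_i(g)|.
\end{equation}

For $|i-i'|\ge2$, the block $B_{i'}$ is disjoint from $N_i$, and $B_i$ is disjoint from $N_{i'}$. With $f^\circ=f_{[T-b]\setminus(N_i\cup N_{i'})}$,
\[
Z_i(f_i)Z_{i'}(f_{i'})=Z_i(f_i-f^\circ)Z_{i'}(f_{i'}-f^\circ)+Z_i(f_i-f^\circ)Z_{i'}(f^\circ)+Z_i(f^\circ)Z_{i'}(f_{i'}).
\]
By Cauchy--Schwarz and \eqref{eq:dec}, the first product has mean at most $\omega(3b)^2\tau/b+12\beta$. The second is bounded by $2$, and \eqref{eq:dec} for block $i$ bounds its mean by $12\beta$. The third is bounded by $1$, and \eqref{eq:dec} for block $i'$ bounds its mean by $6\beta$.

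There are at most $3k$ pairs with $|i-i'|\le1$, and each has mean at most $\tau/b+12\beta$. Since $kb\ge m/2$,
\begin{equation}\label{eq:cv}
\Bigl\lVert\frac1k\sum_iZ_i(f_i)\Bigr\rVert_2^2\le\frac{6\tau}m+\frac{9\omega(b)^2\tau}{b}+30\beta .
\end{equation}

\emph{Summation.} Let $\Sigma=\sum_{l=0}^r\omega(2^l)2^{-l/2}$. Since $\gamma=\omega(1)$, the contributions to \eqref{eq:decomp} that involve $\gamma$ total at most $7\sqrt\tau\,\Sigma$. Splitting $\Sigma$ at $2^l=1/\gamma$ gives two geometric series, so
\[
\Sigma\le\frac{2}{1-2^{-1/2}}\,\gamma\sqrt{\min\{b,1/\gamma\}}\le7\gamma\sqrt{\min\{b,1/\gamma\}} .
\]
This proves the proposition. \qed

\subsection{Theorem \ref{thm:main}: upper bounds}

Clipping to $[0,1]$ does not increase the error, and schemes already take values there. This gives the cap at one. Let $m_*=\min\{T,(\tau/\Delta^2)^{1/3}\}\ge1$. Then $\sqrt{\tau/m_*}+\Delta m_*\le2\eps_0$.

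\emph{(a)} Given a real $x\in[1,T]$, choose $(b,k)$ as follows. If $4h\le x$, let $b$ be the least power of two with $b\ge h$, and let $k=\lfloor x/b\rfloor-1$. Otherwise let $k=0$ and let $b$ be the greatest power of two with $b\le x$. In both cases $x/2\le m\le x$ and $b<4h$. When $k\ge1$ we have $\bmix(b+1)\le1/T\le\tau/x$. Proposition~\ref{prop:relay} gives
\begin{equation}\label{eq:tuned}
\norm{\hat L_{b,k}-L}_2\lesssim\sqrt{\tau/x}+\Delta x+\gamma\sqrt{\tau\min\{h,1/\gamma\}} .
\end{equation}
Take $x=m_*$.

\emph{(b)} The estimator in \eqref{eq:tuned} tests only on the last $m\le x$ rows, so its anti-causal mass is at most $x/T$. If $\Lambda T\ge1/\gamma$, take $x=\min\{m_*,\Lambda T\}$. Otherwise take $k=0$ and $b\in(m_*/2,m_*]$. This estimator is strictly causal and has error $\lesssim\eps_0+\sqrt{\tau\gamma}$.

\emph{(c)} The hold-out $\hat P_{(T-n,T]}f_{[T-n]}$ has error at most $\sqrt{\tau/n}+(\gamma+\Delta)n$. For $n=\lfloor\min\{m_*,(\tau/\gamma^2)^{1/3}\}\rfloor$ this is $\lesssim\eps_0+(\tau\gamma)^{1/3}$. It remains to attain $\eps_0+\gamma h$. If $4h>m_*$, take $n=\lfloor m_*\rfloor$. If $4h\le m_*$, use the first sum in \eqref{eq:relay} alone, with $(b,k)$ as in (a). Each fold omits at most $4b$ rows. The error is thus at most $4\gamma b+\Delta m$ plus the square root of \eqref{eq:cv}, which is $\lesssim\eps_0+\gamma h$ because $\tau\le h\le b<2h$. \qed

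\subsection{Tools for the lower bounds}\label{app:tools}

\begin{lemma}[Stable selection]\label{lem:margin}
Let $M_z$ be integer-valued functions of the training set, indexed by $z$. Suppose that each changes by at most one when a row is deleted, and that $M_z+M_{z'}\le0$ for $z\ne z'$. For an integer $j\ge1$ put $c_z=\gamma\min\{j,(M_z)_+\}$. Then at most one $c_z$ is nonzero, and deleting a row changes $(c_z)$ by at most $\gamma$ in $\ell^1$.
\end{lemma}

\begin{proof}
At most one $M_z$ is positive. If $M_z\ge1$ before a deletion, all the others are at most $-1$ before it and at most $0$ after it. So only one coordinate of $(c_z)$ can change, and it changes by at most $\gamma$.
\end{proof}

\emph{Choice of horizon.} Put $H=\max\{1,\lfloor\tau/8\rfloor\}$, so that $\tau/16\le H\le h$. Suppose that, for every $t$, all losses at time $t$ are determined by a random element independent of $\filt_{t-H}$. Then \eqref{eq:tau} holds. For $H=1$ the summands are martingale differences of variance at most one. For $H>1$ they are bounded by $2$ and orthogonal at lags of $H$ or more, and $4(2H-1)\le\tau$.

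\emph{Two points.} Suppose that two equally likely hypotheses give data laws within total variation $1/2$, and targets $\theta_0,\theta_1$ at distance at least $\delta$. Integrating $(\hat L-\theta_0)^2+(\hat L-\theta_1)^2\ge\delta^2/2$ against the minimum of the two laws shows that the mean squared error is at least $\delta^2/8$. For $n\ge1$ put
\[
p=\frac1{4H},\qquad \eta_n=\min\{1,\sqrt{H/n}\},\qquad p'=(1+\eta_n)p,\qquad \pi(x)=1-(1-x)^H .
\]
Compare at most $n$ independent Bernoulli variables with parameters in $[p,p']$ to the same number with parameter $p$. The Kullback--Leibler divergence is at most $n\eta_n^2p/(1-p)\le1/3$. By Pinsker's inequality the total variation is below $1/2$. Also, $\pi$ has slope at least $H/2$ on $[0,2p]$, so $\pi(p')-\pi(p)\ge\eta_n/8$.

\subsection{Theorem \ref{thm:main}(a) and (b): lower bounds}

It suffices to prove each term separately, capped at one.

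\emph{The process.} For assets $a\in\mathbb N$ and times $s$, let $\xi_{s,a}$ be independent Bernoulli$(p_a)$ indicators of a crash. Put $\xi_s=(\xi_{s,a})_a$ and
\[
W_t=(\xi_{t-h},\dots,\xi_t),\qquad Y_{t,a}=\max_{0\le i<H}\xi_{t-i,a}.
\]
A model is a portfolio $\mu$ with $\mu_a\ge0$ and $\sum_a\mu_a\le1$. Its loss is $\sum_a\mu_aY_{t,a}$, and its risk is $\sum_a\mu_a\pi(p_a)$. For fixed $(p_a)$ the process is strictly stationary and $h$-dependent. It has correlation time $\tau$ by Appendix~\ref{app:tools}. In the steps that use only asset $1$, set $p_a=0$ for $a>1$.

\emph{Sampling noise.} Let the algorithm always put weight one on asset $1$. The data contain $n=T+h\le2T$ of its indicators. Comparing $p_1=p$ with $p_1=p'$ gives error $\gtrsim\eta_n\gtrsim\sqrt{\tau/T}$.

\emph{Drift.} Let $\Delta>0$, keep the same algorithm, and put $n=\max\{2H,\lceil(H/\Delta^2)^{1/3}\rceil\}$. Compare the constant parameter $p$ with
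\[
p_1(s)=p\Bigl[1+\eta_n\Bigl(1-\frac{T-s}n\Bigr)_+\Bigr],\qquad s\le T.
\]
The memory and correlation-time conditions still hold. Consecutive risks differ by at most $p_1(t+1)-p_1(t+1-H)\le\eta_n/(4n)\le\Delta$. At most $n$ indicators have changed law. Since $p_1(s)\ge p(1+\eta_n/2)$ for $s>T-H$, the targets differ by at least $\eta_n/16\gtrsim1\wedge(\tau\Delta)^{1/3}$.

\emph{Stability and memory.} Let $j=\min\{h,\lfloor1/\gamma\rfloor\}$, $n=2j$ and $\mathcal D=[j-h,\,T-j+1]$. The vector $\xi_s$ is stored in the rows $[s,s+h]\cap[T]$. For $s\in\mathcal D$ there are at least $j$ such rows. Exactly $2(j-1)$ of the observed times $1-h,\dots,T$ lie outside $\mathcal D$.

For a candidate record $z=(z_s)_{s\in\mathcal D}$ and an arbitrary training set, define
\[
M_z=\min_{s\in\mathcal D}\bigl(\#\{\text{stored copies of }\xi_s\text{ equal to }z_s\}-\#\{\text{other stored copies of }\xi_s\}\bigr).
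\]
These functions satisfy the hypotheses of Lemma~\ref{lem:margin}; for the second hypothesis, consider an $s$ with $z_s\ne z'_s$. The algorithm puts weight $c_z$ on the first asset that has no crash in $z$, or on asset $1$ if there is none. It is $\gamma$-stable, and its total weight is at most $\gamma j\le1$. On the full sample, the true record $\xi_{\mathcal D}$ has $M_z\ge j$. Hence $L=\gamma j\,\pi(p_{\hat a})$, where the selected asset $\hat a$ is a function of $\xi_{\mathcal D}$.

Draw the $p_a$ independently from the prior on $\{p,p'\}$ that gives $x$ a mass proportional to $(1-x)^{-|\mathcal D|}$. Almost surely some asset has no crash on $\mathcal D$. Given $\xi_{\mathcal D}$, the assets remain independent. For a crash-free asset, the likelihood $(1-x)^{|\mathcal D|}$ cancels the prior weight. So, given $\xi_{\mathcal D}$, the parameter $p_{\hat a}$ is uniform on $\{p,p'\}$. The only remaining data that depend on it are the $2(j-1)\le n$ other indicators of asset $\hat a$.

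The two-point bound, applied conditionally, shows that every procedure has mean squared error at least $(\gamma j\eta_n/8)^2/8$ on average over the prior. The supremum over fixed $(p_a)$ is at least as large. If $2j\ge H$, then $\gamma j\eta_n=\gamma\sqrt{Hj/2}\gtrsim\gamma\sqrt{\tau\min\{h,1/\gamma\}}$. Otherwise $j<h$, so $j=\lfloor1/\gamma\rfloor$ and $\gamma j\eta_n=\gamma j\ge1/2$. This proves (a).

\emph{Anti-causal mass.} Clearly $\eps_{\rm bb}(\Lambda)\ge\eps_{\rm all}$. Now let $j=\lfloor1/\gamma\rfloor$. If $j>T$, the additional term in (b) is at most $\sqrt{\tau/T}$ and there is nothing to prove. Otherwise let the algorithm put weight $\gamma(|R|-T+j)_+$ on asset $1$. It is $\gamma$-stable, and $L=\gamma j\,\pi(p_1)$ with $\gamma j\ge1/2$.

A permitted test loss has $|R|\le t-1+\Lambda T$, and it vanishes unless $|R|>T-j$. So all permitted test losses are functions of the last $n=j+\lfloor\Lambda T\rfloor+H$ indicators of asset $1$. The two-point bound gives error $\gtrsim\eta_n\gtrsim1\wedge\sqrt{\tau/(\Lambda T+1/\gamma)}$. \qed

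\subsection{Theorem \ref{thm:main}(c): lower bound}

The term $\eps_0$ follows from (a). For the other term, let a row be either a \emph{coin} in $\{0,1\}$ or a \emph{list} in $[0,1]^{h+1}$. On a coin, every model's loss is the value of the coin. On a list $w$, put
\[
f_R(w)=\min\bigl\{1,\ \gamma(T-|R|)+\gamma\,\#\{s\in R:\ W_s\text{ is a list containing the last entry of }w\}\bigr\}.
\]
Deleting a row raises $T-|R|$ by one and lowers the count by zero or one. So the algorithm is $\gamma$-stable. Fix a scheme and put $\kappa=\lceil(\gamma H)^{-2/3}\rceil$.

Suppose first that the last $\kappa H$ rows carry at least half of the test weight. Cut time into blocks of length $H$, starting from the end. Let the rows be fair coins, constant within blocks and independent across blocks. Then $L=1/2$. The scheme's variance is one quarter of the sum of the squared block weights, hence at least $1/(16\kappa)$.

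Suppose instead that the earlier rows carry at least half of the weight. Let $W_t=(\xi_{t-h},\dots,\xi_t)$ with $\xi_s$ i.i.d.\ uniform on $[0,1]$. Then $L=0$. Each row in $[t,t+h]\cap[T]$ contains $\xi_t$, so it contributes $\gamma$ to the sum defining $f_R(W_t)$ whether or not it belongs to $R$. Thus $f_R(W_t)\ge\min\{1,\gamma h,\gamma(T-t+1)\}$, and the scheme reports at least $\frac12\min\{1,\gamma h,\gamma\kappa H\}$.

Both processes lie in $\mathcal P(\tau,h,0)$ by Appendix~\ref{app:tools}. In both cases the error is $\gtrsim\min\{1,\gamma h,(\tau\gamma)^{1/3}\}$. \qed

\subsection{Theorem \ref{thm:embargo}}

Under $h$-dependent pure noise, $W_{>t+h}$ is independent of $W_{\le t}$. So each term $Y_t\psi_t$ has mean zero.

For the converse, give the row space its uniform law. Take an orthonormal basis $(\chi_a)$ of functions of $x$ that contains the constant $1$. The \emph{even} functions $\chi_a(x)$ and the \emph{odd} functions $y\chi_a(x)$ form an orthonormal basis for one row. Their products $e=\prod_te_t(W_t)$ form an orthonormal basis for statistics.

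Split the support $\{t:e_t\ne1\}$ of $e$ into \emph{clusters} by cutting wherever consecutive elements differ by more than $h$. If the last element $t$ of some cluster carries an odd function, then $e=Y_t\psi(W_{<t},X_t,W_{>t+h})$ for some $\psi$. It suffices to show that $S$ is orthogonal to every other $e$.

So suppose that every cluster $C$ of $e$ ends in an even function, and put $e_C=\prod_{t\in C}e_t(W_t)$. For small real numbers $\lambda_C$, the function
\[
\prod_C(1+\lambda_Ce_C)
\]
is a probability density with respect to the uniform law. Every nonconstant $e_t$ has mean zero. Hence the marginal density on a set of times is obtained by keeping only the clusters contained in that set.

A cluster contained in $[1,a]\cup[a+h+1,T]$ lies on one side of the gap. So the marginal on that set factorizes, and the process is $h$-dependent. A cluster contained in $[1,t]$ involves row $t$ only through an even function. So the marginal on $[1,t]$ does not depend on $y_t$, and the process is pure noise.

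The mean of $S$ under this density therefore vanishes for all small $(\lambda_C)$. It is a polynomial in $(\lambda_C)$, and the coefficient of $\prod_C\lambda_C$ is $\langle S,e\rangle$. Hence $\langle S,e\rangle=0$. \qed

\subsection{Theorem \ref{thm:adapt}}

\emph{The problem.} Let $N=50T^2$, and let $\mathbb F$ be the field with $2^N$ elements, with basis $\alpha_1,\dots,\alpha_N$ over $\mathbb F_2$. Let $\mathcal Q$ be the set of polynomials over $\mathbb F$ of degree at most $T-j$. We use the interpolation property: evaluation at any $T-j+1$ distinct points is a bijection from $\mathcal Q$ to $\mathbb F^{T-j+1}$. For $q\in\mathcal Q$ and $x\in[N]$, let $\varphi_q(x)=(-1)^{c}$, where $c$ is the $x$-th coordinate of $q(0)$.

Features are pairs $(U,V)\in[N]\times\mathbb F$. Let $n_q$ count the training rows with $V=q(\alpha_U)$, and put $M_q=n_q-\max_{q'\ne q}n_{q'}$. The algorithm outputs the forecast $\sum_qc_q\varphi_q(U)$, with $c_q$ as in Lemma~\ref{lem:margin}. It is $\gamma$-stable and ignores the order of the rows.

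\emph{The i.i.d.\ laws.} Put $\theta=1/(20\sqrt j)$ and $\eps=\gamma\sqrt j/80$. Under the law indexed by $q$, the variable $U$ is uniform, $V=q(\alpha_U)$, and $Y=\varphi_q(U)\zeta$ for an independent sign $\zeta$ of mean $\theta$. With probability at least $0.99$ the $U_t$ are distinct. In that case $n_q=T$ and $n_{q'}\le T-j$ for $q'\ne q$. The output is then $\gamma j\varphi_q$, and $L=\frac12-\frac12\gamma j\theta=\frac12-2\eps$.

\emph{Reduction.} For $0\le n\le T$ define a law $Q_n$ of the sample as follows. Draw $(U_t)$ uniformly among distinct tuples, and draw $q$ uniformly from $\mathcal Q$. Put $V_t=q(\alpha_{U_t})$ and $Y_t=\varphi_q(U_t)\zeta_t$. Here the $\zeta_t$ are independent signs, with mean $\theta$ for $t\le T-n$ and mean zero afterwards. Thus $Q_0$ is the uniform mixture of the i.i.d.\ laws, conditioned on distinct $U_t$. For $n\le20j$, Pinsker's inequality bounds the total variation between $Q_0$ and $Q_n$ by $\theta\sqrt{n/2}<0.16$.

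Below we construct a process in $\mathcal N$ whose law is at least $0.95$ times a mixture of laws $Q_n$ with $n\le20j$. This proves the theorem. Indeed, let $G=\{\hat L<\frac12-\eps\}$. If $Q_0(G)\le0.6$, then under some i.i.d.\ law the error is at least $\eps$ with probability at least $0.99\cdot0.4>1/3$. Otherwise the noise process, for which $L=\frac12$, gives $G$ probability at least $0.95\cdot0.44>1/3$.

\emph{Case (i).} Draw the $U_t$ i.i.d.\ uniform. If they are distinct, complete the sample as under $Q_j$. If not, draw all $(V_t,Y_t)$ independently and uniformly.

Given distinct $U_t$, any $T-j$ of the $V_t$ are uniform and independent of $q(0)$, by the interpolation property. The labels are i.i.d.\ fair signs, determined by $q(0)$ and $(\zeta_t)$. It follows that any $T-j$ rows of the process are i.i.d.\ uniform. Since $j\le h$, the process is $h$-dependent. The same fact gives the pure-noise condition for $t\le T-j$. For $t>T-j$, the label is a fair sign independent of all other data.

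\emph{Case (ii).} Put $d=20j\le T$. Let $(U_t)_{t\in\mathbb Z}$ have period $T$, with $(U_1,\dots,U_T)$ uniform among distinct tuples. Let $(Y_t)_{t\in\mathbb Z}$ be independent fair signs. For each $a\in\{0,d,2d,\dots\}$ define $z_a\in\mathbb F$ as follows. For $t\in(a-T,a]$, its $U_t$-th coordinate encodes the sign $Y_t\zeta_{a,t}$, where the $\zeta_{a,t}$ are fresh independent signs of mean $\theta$. Its other coordinates are fresh fair bits.

Call $(V_t)_{a-T+j<t\le a}$ the \emph{state} at $a$. Draw the state at $0$ uniformly from $\mathbb F^{T-j}$, independently of all the variables above. Given the state at $a$, let $q_a\in\mathcal Q$ be the unique polynomial with $q_a(0)=z_a$ and $q_a(\alpha_{U_t})=V_t$ for $a-T+j<t\le a$. Set $V_t=q_a(\alpha_{U_t})$ for $a<t\le a+d$.

Given $(U_t)$ and $z_a$, the map from the state at $a$ to the state at $a+d$ is a bijection, by the interpolation property. So every state is uniform and independent of the variables $U$, $Y$, $\zeta$ and $z$. The law of $(U_t,V_t,Y_t)_{t\ge1}$ is therefore invariant under a shift by $d$. Shifting it by an independent uniform $v\in\{0,\dots,d-1\}$ gives a strictly stationary process. This process is pure noise, because $V_t$ involves only labels from before time $t$.

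In the unshifted indexing, the observed window is $(v,v+T]$. Let $a$ be the last multiple of $d$ below $v+T$, and put $n=v+T-a$. Then $n$ is uniform on $\{1,\dots,d\}$, so $n\ge j$ with probability at least $0.95$. Fix such a $v$. The whole window then satisfies $V_t=q_a(\alpha_{U_t})$. Given $(U_t)$, the polynomial $q_a$ is uniform, because $z_a$ and the state at $a$ are independent and uniform. In the window, the signs $Y_t\varphi_{q_a}(U_t)$ equal $\zeta_{a,t}$ for $t\le a$ and are fair for $t>a$. They are independent of each other and of $q_a$, because the $Y_t$ are independent fair signs. So the window has law $Q_n$, as required. \qed

\end{document}
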